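# Learning to Optimize without Feedback: Open-loop Coefficients Can Simulate Newton and Cutting-plane Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** ODE-based learning to optimize tunes scalar coefficients, which depend on time alone, so as to minimize the stopping time of a gradient method. We ask how small this stopping time can be when every past gradient may carry such a coefficient. We construct one array of rational coefficients that reaches gradient norm $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps on every convex $C^4$ function with a minimizer, in every finite dimension. The same array needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ steps if the minimizer is nondegenerate. It needs only $O(\log\log(1/\varepsilon))$ steps, the rate of Newton's method, if in addition the function is quadratic on no line through the initial point. The last two orders are optimal. The constants in these bounds depend on the function. Under a generic condition on three derivatives at the initial point, we also obtain a uniform bound that is polynomial in the dimension, an inverse spectral gap and $\log(1/\varepsilon)$. No bound polynomial in the dimension and $\log(1/\varepsilon)$ holds for quadratics. The proofs use the unknown nonlinearity of the objective as a multiplication gate, which a fixed recurrence calibrates with quadratic convergence.

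## 1 Introduction

Since the work of Su, Boyd and Candès [20], accelerated gradient methods have often been studied through ordinary differential equations (ODEs). Many of the resulting models are instances of the inertial system with Hessian-driven damping (ISHD) [4],
$$\ddot x+\frac{\alpha}{t}\dot x+\beta(t)\nabla^2f(x)\dot x+\gamma(t)\nabla f(x)=0. \tag{1}$$
Xie, Yin and Wen [22] made the choice of $\alpha,\beta,\gamma$ a problem of learning to optimize (L2O). They minimize the expected stopping time over a distribution of objectives, subject to convergence and stability constraints. Their learned coefficients beat Nesterov's method by a wide margin in experiments, although the rate they state is $O(1/k)$.

The learned objects in this approach are scalars that depend only on time. If the initial velocity is a fixed multiple of $\nabla f(x_0)$, the explicit Euler scheme of [22] has the form
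$$x_k=x_0-\sum_{j<k}h_{kj}\nabla f(x_j), \tag{2}$$
where the array $(h_{kj})$ is fixed before $f$ is seen. So does every explicit Runge–Kutta scheme for the same first-order system. We call (2) an *open-loop method*. It computes no inner product, comparison or projection. Its stopping time is
$$T_\varepsilon(f)=\inf\{k:\|\nabla f(x_k)\|\le\varepsilon\}.$$

Newton's method and the ellipsoid method are far faster in $\varepsilon$ than any known method of this form, and they appear to owe their speed to feedback. The limits of coefficient learning therefore depend on the following question.

> **(Q1)** *How small can the stopping time be if the coefficients never see the problem?*

We show that, as $\varepsilon\to0$, open-loop methods can attain Newton's rate and come within one logarithmic factor of the ellipsoid method. An expected stopping time also requires control of the constants across problems, which raises a second question.

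> **(Q2)** *Can an open-loop method run in polynomial time, uniformly over a large class of convex problems?*

We show that it can. The class is defined by conditions at the initial point and by bounds on the size of the problem.

### 1.1 Related works

#### 1.1.1 ODE-based and open-loop methods

Suitable discretizations of (1) converge at rate $O(1/k^2)$ [4, 21]. Runge–Kutta schemes give higher polynomial rates on flat objectives [23], and damping by feedback is studied in [3].

Methods of the form (2) are also called fixed-step or oblivious. Their worst-case rates have been optimized in [12], and those of restricted subclasses are studied in [1, 16]. On smooth convex functions all these rates are inverse polynomial. Arjevani and Shamir [2] proved that oblivious methods need $\Omega(\sqrt{L/\varepsilon})$ iterations to guarantee an objective gap $\varepsilon$ on $L$-smooth convex functions, whatever the dimension. Their bound concerns a prescribed iterate, and their hard instances are quadratics. Faster predetermined schedules exist under special structure, such as homogeneity [10] or a decomposition into a few well-conditioned pieces [11].

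#### 1.1.2 Learning to optimize

Expressive power is one of the main theoretical questions about unrolled algorithms [7]. Typical positive results use learned matrices [6], or emulate an algorithm by a network whose activation function is chosen by the designer [13]. In (2) the only nonlinearity is $\nabla f$, which is unknown and changes with the instance. The stopping-time objective of [22] has recently been applied to restarts [8].

The closest work is that of Mudrik, Kaminer and Khargonekar [17]. They minimize the stopping time of (2) for a single known instance. They describe the reachable subspace and show that nonquadratic curvature can save steps. Their coefficients depend on the whole instance, whereas ours must serve uncountably many instances.

### 1.2 Our contributions

To our knowledge, no open-loop method was known to have polylogarithmic stopping time on all smooth convex functions of a finite number of variables, or to converge quadratically on an open set of problems. We prove the following.

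- One array has stopping time $O(\log^2(1/\varepsilon))$ on every convex $C^4$ function with a minimizer. It attains Newton's rate on nondegenerate nonquadratic problems, including every full-rank logistic regression problem that has a minimizer (Theorem 1).
- A generic condition at $x_0$ gives a uniform polynomial bound (Theorem 2). For compact generic families with nondegenerate minimizers, the expected stopping time is $O(\log\log(1/\varepsilon))$ (Corollary 1).
- The rates at nondegenerate minimizers are optimal, and quadratics admit no polynomial bound (Theorem 3). For open-loop methods, quadratics are therefore exponentially harder than generic convex functions.

Several ingredients are classical. Second differences of a known activation function multiply numbers [15]. We also use the Schulz iteration [19], the inverse-free Newton method of Moser and Ulm [9], the ellipsoid method [18], and interleaving as in Levin's universal search [14]. The new step is to extract exact arithmetic from an *unknown* gradient field with scalar coefficients, at constant cost per operation.

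These are results on expressive power. Our arrays have more memory than a discretization of (1), their entries are unbounded, and they need high precision. We do not determine the optimal coefficients within (1).

### 1.3 Organization

The results are stated in sec. 2. In sec. 3 we derive arithmetic from the gradient. Sec. 4 contains the proofs of the theorems, and sec. 5 lists open problems.

## 2 Stopping times of open-loop methods

### 2.1 Preliminaries

Norms are Euclidean or the induced operator norms. The vector $\nabla^3f(a)[b,c]$ is the second derivative of $\nabla f$ at $a$ in the directions $b,c$. Logarithms are natural unless a base is shown, and arithmetic is exact.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex, is of class $C^4$, and has a minimizer $x_\star$.

### 2.2 One array for all convex functions

**Theorem 1 (Universal coefficients).** *There is a computable array $(h_{kj})$ of rational numbers such that the following hold as $\varepsilon\to0$, for every $n$, every $f$ satisfying Assumption 1 and every $x_0$. The implied constants depend on $f$ and $x_0$.*

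(i) *$T_\varepsilon(f)=O(\log^2(1/\varepsilon))$.*

(ii) *If $\nabla^2f(x_\star)\succ0$, then $T_\varepsilon(f)=O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$.*

(iii) *If in addition there is no line through $x_0$ on which $f$ is a polynomial of degree at most two, then $T_\varepsilon(f)=O(\log\log(1/\varepsilon))$.*

**Remark 1.** Consider the two test problems of [22], with features that span $\mathbb R^n$. Along any line, the logistic loss has a positive second derivative that tends to zero. Hence (iii) applies whenever a minimizer exists. The $\ell_q^q$ loss with even $q\ge4$ has degree $q$ on every line. Hence (iii) applies if its minimizer is nondegenerate, and (i) applies otherwise.

**Remark 2.** The array uses no knowledge of $n$, $\varepsilon$ or a Lipschitz constant. The price is an enumeration, which makes the constants very large. Alternating the array with another open-loop method preserves the stopping-time guarantees of both up to a factor of two.

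### 2.3 A condition that ensures uniform bounds

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\nabla^2f(x_0)$, with $\lambda_2=0$ if $n=1$. Let $u$ be a unit eigenvector for $\lambda_1$, and let $S$ be the symmetric matrix $\nabla^3f(x_0)[u,\cdot]$.

**Definition 1 (Generic function).** The function $f$ is *generic at $x_0$* if $\lambda_1>\lambda_2$ and the three numbers
$$|\langle u,\nabla f(x_0)\rangle|,\qquad|\langle u,Su\rangle|,\qquad\sigma_{\min}\,[\,u,Su,\dots,S^{n-1}u\,] \tag{3}$$
are positive.

This excludes only a closed null set of values of the first three derivatives at one point. Its quantitative form is as follows.

**Assumption 2.** Assumption 1 holds. For an integer $M\ge2$ and some $\nu\in(0,1]$:

1. $\|x_\star-x_0\|\le M$, $\|\nabla^2f\|\le M$ on $\mathbb R^n$, and $\|\nabla^3f\|,\|\nabla^4f\|\le M$ on the unit ball about $x_0$;
2. $\lambda_1\le1$, $\lambda_1-\lambda_2\ge\nu$, and the numbers (3) are at least $1/M$.

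**Theorem 2 (Polynomial bound).** *There is an absolute constant $C$ with the following property. For all $n,M,\nu$ and $\varepsilon\in(0,1/2]$, some rational array satisfies*
$$T_\varepsilon(f)\le C\big(n\,\nu^{-1}\log(M/\varepsilon)\big)^{C}$$
*for every $f$ obeying Assumption 2. If a threshold $\vartheta\in[\lambda_2+\nu/4,\lambda_1-\nu/4]$ is given in advance, the accuracy is attained at an iteration that does not depend on $f$.*

**Remark 3.** This class is hard for momentum methods with bounded coefficients. The Euler scheme of (1) can be written as
$$x_{k+1}=x_k+m_k(x_k-x_{k-1})-s_k\nabla f(x_k)-b_k\nabla f(x_{k-1}).$$
Suppose $|m_k|\le1$, $|s_k|,|b_k|\le C_0$ and $x_{-1}=x_0=0$. On $\mathbb R$, take
$$f'(x)=\varepsilon\big(\tanh(1+x/\varepsilon)-3\big)+\chi(x),$$
where $\chi$ is smooth and nondecreasing, vanishes for $x\le1$ and equals $1$ for $x\ge2$. For small $\varepsilon$, Assumption 2 holds with $\nu=0.4$ and $M=O(\varepsilon^{-2})$. For $x\le1$ we have $2\varepsilon<|f'|<4\varepsilon$. Thus $|x_k|\le4C_0\varepsilon k(k+1)$ until the iterates pass $1$, and $T_\varepsilon=\Omega(\varepsilon^{-1/2})$. The bound of Theorem 2 is polylogarithmic here.

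The objective of [22] is an expectation, for which we have the following consequence of the proof of Theorem 1.

**Corollary 1 (Expected stopping time).** *Let $\mathcal F\subset C^4(\mathbb R^n)$ be compact for locally uniform convergence of the derivatives up to order four. Suppose that every $f\in\mathcal F$ is convex, is generic at $x_0$, and has a minimizer with positive definite Hessian. Then the array of Theorem 1 satisfies $\mathbb E_f[T_\varepsilon(f)]=O(\log\log(1/\varepsilon))$ for every distribution on $\mathcal F$.*

### 2.4 Lower bounds

**Theorem 3 (Optimality).** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following hold for every real array, with $x_0=0$ and $\theta$ uniform on $[1,2]$.*

(i) *Let $f_\theta(x)=\theta x^2/2-x$ and $\ell(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Then $\liminf_{\varepsilon\to0}T_\varepsilon(f_\theta)/\ell(\varepsilon)\ge c$ almost surely, and $\mathbb E[T_\varepsilon(f_\theta)]\ge c\,\ell(\varepsilon)$ for $\varepsilon\le\varepsilon_0$.*

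(ii) *The same statements hold for $f_\theta(x)=\theta(x^4/4+x^3/3+x^2/2)-x$ and $\ell(\varepsilon)=\log\log(1/\varepsilon)$.*

(iii) *For each $\varepsilon\le\varepsilon_0$ there is a quadratic $f$ in dimension $n\le C\log^2(1/\varepsilon)$ with $0\prec\nabla^2f\preceq I$, $\|x_\star\|\le1$ and $T_\varepsilon(f)\ge\varepsilon^{-c}$.*

Parts (i) and (ii) match parts (ii) and (iii) of Theorem 1. The family in (ii) satisfies the hypotheses of Corollary 1. Its optimal expected stopping time is therefore $\Theta(\log\log(1/\varepsilon))$, even if the array is retrained for each $\varepsilon$. Part (iii) shows that the size bounds in Assumption 2 do not suffice for Theorem 2.

## 3 Deriving arithmetic from the gradient

From now on we translate so that $x_0=0$. In this section $f$ is fixed and satisfies Assumption 1, and constants may depend on $f$.

### 3.1 Programs and their finite-difference versions

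**Definition 2 (Program).** A *program* is a finite list of instructions, written without reference to $f$ or $n$. Each instruction forms a new vector from earlier ones. The new vector is either a rational linear combination (the empty combination is $0$) or one of
$$\nabla f(a),\qquad\nabla^2f(a)b,\qquad\nabla^3f(a)[b,c].$$
We call $a$ the *base point*. The *cost* is the number of instructions of these three kinds. A vector produced by a program is *constructible*. A *routine* is a program with input vectors in which no base point depends on the inputs.

For rational $\delta>0$, the *$\delta$-version* of a program replaces the last two kinds of instruction by
$$\frac{\nabla f(a+\delta b)-\nabla f(a)}{\delta},\qquad
\frac{\nabla f(a+\delta b+\delta c)-\nabla f(a+\delta b)-\nabla f(a+\delta c)+\nabla f(a)}{\delta^2}. \tag{4}$$
Every vector of the $\delta$-version is a rational combination of earlier gradients, with coefficients independent of $f$. Its query points therefore form an open-loop method, of length at most four times the cost.

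Suppose $\|b\|,\|c\|\le B$, $B\ge1$ and $2\delta B\le1$. By Taylor's formula, the errors in (4) are at most $\delta B^3$ times a bound for $\|\nabla^3f\|$ and $\|\nabla^4f\|$ on the unit ball about $a$. We control their accumulation as follows.

**Lemma 1 (Error propagation).** *Consider a computation of $s$ steps, each a function of earlier values, and let $B\ge2$. Suppose that, within distance $1/B$ of the exact values, each step is $B$-Lipschitz for the maximum norm over its arguments and is performed with error at most $\eta\le B^{-s-1}$. Then every computed value is within $B^s\eta$ of its exact value.*

*Proof.* Let $\xi_k$ be the largest error after $k$ steps. As long as $\xi_k\le1/B$, we have $\xi_{k+1}\le B\xi_k+\eta$. By induction, $\xi_k\le(B^k-1)\eta$. ∎

A routine computes a polynomial map of its inputs. By Lemma 1, each fixed routine has a constant $C$ with the following property:

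**(R)** For $B\ge2$ and $\delta\le B^{-C}$, on inputs of norm at most $B$, the routine is $B^C$-Lipschitz and its $\delta$-version has error at most $B^C\delta$.

### 3.2 Splitting the objective

Let $V$ be the closure of the set of constructible vectors.

**Lemma 2.** *$V$ is a subspace, $\nabla f(V)\subset V$, and $V$ contains a minimizer of $f$.*

*Proof.* Constructible vectors are closed under rational combinations and under $\nabla f$, which gives the first two claims by continuity.

For $\rho>0$, let $z_\rho$ minimize $f+\frac\rho2\|\cdot\|^2$ over $V$. The vector $\nabla f(z_\rho)+\rho z_\rho$ lies in both $V$ and $V^\perp$, so it vanishes. Thus $z_\rho$ minimizes the same function over $\mathbb R^n$, and $\|z_\rho\|\le\|x_\star\|$. Any cluster point as $\rho\to0$ is a minimizer of $f$ in $V$. ∎

Programs and their $\delta$-versions produce the same vectors for $f$ and for $f|_V$. The hypotheses of Theorem 1 also pass to $f|_V$. We therefore replace $f$ by $f|_V$, so that *constructible vectors are dense in the domain*.

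Let $\mathcal A$ be the unital real algebra generated by the matrices $\nabla^2f(a)$, $a\in V$. It is finite-dimensional, hence closed, so it contains every $\nabla^3f(a)[b,\cdot]$. It is spanned by products of Hessians at constructible points. The rational combinations of these products are routines and are dense in $\mathcal A$.

**Lemma 3 (Splitting).** *There is an orthogonal decomposition $V=Z\oplus W_1\oplus\dots\oplus W_r$ into $\mathcal A$-invariant subspaces with the following properties.*

(a) *If $P$ is the orthogonal projector onto a summand, then $P\nabla f(x)=P\nabla f(Px)$.*

(b) *$f|_Z$ is a polynomial of degree at most two, and no $f|_{W_i}$ is.*

(c) *Every linear map $W_i\to W_i$ is the restriction of an element of $\mathcal A$.*

*Proof.* The generators of $\mathcal A$ are symmetric, so $V$ is an orthogonal sum of minimal invariant subspaces. The projector $P$ onto an invariant subspace commutes with all Hessians. Hence $P\nabla f$ is constant in the directions of $\ker P$, which gives (a). Let $Z$ be the sum of the minimal subspaces in our decomposition on which $f$ has degree at most two, and let the $W_i$ be the others. Then (b) holds.

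Fix $W=W_i$. By the double commutant theorem, a unital algebra of real matrices that is closed under transposition equals the commutant of its commutant. To prove (c), it therefore suffices to show that only scalars commute with $\mathcal A|_W$. The commutant is closed under transposition, so we may treat symmetric and skew elements separately.

A symmetric element has invariant eigenspaces, so it is scalar by minimality. Let $J$ be a skew element. Choose $a\in W$ such that the symmetric form $\mathsf D(b,c,d)=\langle\nabla^3f(a)[b,c],d\rangle$ is nonzero on $W$. Since $J$ commutes with $\nabla^3f(a)[b,\cdot]$, we have $\mathsf D(b,Jc,d)=-\mathsf D(b,c,Jd)$. By symmetry, moving $J$ between any two arguments changes the sign. Therefore
$$\mathsf D(Jb,c,d)=-\mathsf D(b,Jc,d)=\mathsf D(b,c,Jd)=-\mathsf D(Jb,c,d),$$
and all these terms vanish. The range of $J$ is invariant and cannot be $W$, because $\mathsf D\ne0$. Hence $J=0$. ∎

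Differentiating (a) shows that every instruction acts on the summands separately.

### 3.3 Calibrating a multiplication gate

Density gives approximate arithmetic, but it does not bound the cost of high accuracy. We remove this difficulty by storing the constants of the gate in a tuple of vectors, which the gate then corrects by itself.

**Proposition 1 (Calibration).** *Let $W=W_i$ have dimension $d$ and projector $P$. Let $u_1,\dots,u_d$ be constructible vectors such that the vectors $e_a=Pu_a$ form a basis of $W$. There are a finite power $\mathcal V$ of $V$, a point $Y_\star\in\mathcal V$ and a routine $\Phi:\mathcal V\to\mathcal V$ with the following properties.*

(a) *For each bilinear map $\omega:W\times W\to W$ with rational coefficients in the basis $(e_a)$, there is a routine $(Y,v,w)\mapsto\omega_Y(v,w)$ such that*
$$\omega_{Y_\star}(v,w)=\omega(Pv,Pw)\qquad(v,w\in V).$$

(b) *$\|\Phi(Y)-Y_\star\|\le C\|Y-Y_\star\|^2$ whenever $\|Y-Y_\star\|\le1$.*

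*Proof.* Write $v^a$ for the coordinates of $v\in W$.

*Step 1: an invertible encoding of bilinear maps.* By density, there are a constructible point and vectors $b,c\in W$ such that the third derivative $\mathsf D$ at that point has $\mathsf D[b,c]\ne0$. Consider the maps
$$(y,v,w)\mapsto A_1\mathsf D\big[A_2y,\;A_3\mathsf D[A_4v,A_5w]\big],\qquad A_1,\dots,A_5\in\mathcal A.$$
By Lemma 3(c), the restrictions of $A_2,A_4$ to $W$ can be arbitrary linear maps into $\mathbb Rb$, and that of $A_5$ an arbitrary linear map into $\mathbb Rc$. We can also let $A_3$ send $\mathsf D[b,c]$ to $c$, and let $A_1$ send it to any vector of $W$. This produces every rank-one trilinear map $W^3\to W$. Hence sums of such maps whose $A_j$ are routines have restrictions dense among all trilinear maps $W^3\to W$.

Put $m=d^2$ and $D=d^3$. Identify a bilinear map on $W$ with its values on the pairs $(e_a,e_b)$, that is, with an element of $W^m\cong\mathbb R^D$. Trilinear maps $\Gamma_1,\dots,\Gamma_m$ on $W$ then define a $D\times D$ matrix
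$$K:(y_1,\dots,y_m)\mapsto\sum_j\Gamma_j(y_j,\cdot,\cdot).$$
The choice $\Gamma_{(a,b)}(y,v,w)=v^aw^by$ gives $K=I$. Since invertibility is an open condition, we can fix trilinear *routines* $\Gamma_j$ of the above kind for which $K$ is invertible.

*Step 2: the gates.* We store a $D\times D$ matrix by its columns, as an element of $(W^m)^D$. Let $\mathcal V=(V^m)^D$ and $Y_\star=K^{-1}$. For $Y\in\mathcal V$, put
$$Y'=PY,\qquad Y''=Y-PY,\qquad\Delta=I-KY',$$
where $P$ acts on each vector of the tuple.

For $\omega\in\mathbb Q^D$, let $Y\omega\in V^m$ be the combination of the columns of $Y$ with coefficients $\omega$. Define
$$\omega_Y(v,w)=\sum_j\Gamma_j\big((Y\omega)_j,v,w\big).$$
Since $\Gamma_j$ acts separately on $W$ and $W^\perp$,
$$P\omega_Y(v,w)=(\omega-\Delta\omega)(Pv,Pw),\qquad
\|(I-P)\omega_Y(v,w)\|\le C_\omega\|Y''\|\|v\|\|w\|. \tag{5}$$
At $Y=Y_\star$ both $\Delta$ and $Y''$ vanish. This proves (a).

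*Step 3: self-correction.* We need three routines.

- Apply $y\mapsto(\sum_j\Gamma_j(y_j,u_a,u_b))_{a,b}$ to each column of $Y$. Subtract the result from the identity matrix written with $u_a$ in place of $e_a$. This gives a routine $\mathsf R(Y)$ with $P\mathsf R(Y)=\Delta$.
- Each vector in the product of two stored matrices is a sum of terms $\omega(v,w)$, with $\omega$ rational and $v,w$ vectors of the two factors. Replacing each $\omega$ by $\omega_Y$ gives a product $*_Y$ on $\mathcal V$.
- Let $\iota(v,w)=v^1w$ and $E_Yv=\iota_Y(u_1,v)$. By (5), the linear map $E_Y$ is $I+O(\|\Delta\|)$ on $W$ and $O(\|Y''\|)$ on $W^\perp$.

With $E_Y$ acting on each vector of a tuple, set
$$\Phi(Y)=(2E_Y-E_Y^2)\big(Y+Y*_Y\mathsf R(Y)\big).$$
Let $\|Y-Y_\star\|\le1$. By (5) and the identity $Y'=K^{-1}(I-\Delta)$, the $W$-component of $Y+Y*_Y\mathsf R(Y)$ is
$$Y'+Y'\Delta+O(\|\Delta\|^2)=K^{-1}(I-\Delta^2)+O(\|\Delta\|^2).$$
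On $W$ we also have $2E_Y-E_Y^2=I-(I-E_Y)^2=I+O(\|\Delta\|^2)$. Hence $P\Phi(Y)=Y_\star+O(\|\Delta\|^2)$.

On $W^\perp$, both $2E_Y-E_Y^2$ and its argument are $O(\|Y''\|)$, so $(I-P)\Phi(Y)=O(\|Y''\|^2)$. Since $\Delta=K(Y_\star-Y')$, part (b) follows. ∎

### 3.4 Simulating closed-loop methods

**Definition 3 (Circuit).** A *circuit with oracle* $F:\mathbb R^d\to\mathbb R^d$ is a finite list of gates, each producing a real number from earlier ones. A gate is a rational constant, a sum, a product, a *root* $t\mapsto t^{-1/2}$ with $t>0$, or an entry of $F(x)$ or of its Jacobian $F'(x)$. A designated $d$-tuple of values is the output.

Roots can be eliminated. For $t\in[1/B,B]$, start from $r_0=1/B$ and iterate $r_{j+1}=r_j(3-tr_j^2)/2$. The numbers $y_j=tr_j^2$ satisfy $y_0\in[B^{-3},1]$ and
$$0\le1-y_{j+1}=(1-y_j)^2(4-y_j)/4\le(1-y_j)^2.$$
Therefore
$$0<r_j\le t^{-1/2},\qquad t^{-1/2}-r_j\le B\exp(-2^j/B^3). \tag{6}$$

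Keep the notation of Proposition 1, and define $F$ by
$$P\nabla f\Big(\sum_ax_ae_a\Big)=\sum_aF_a(x)e_a. \tag{7}$$

**Proposition 2 (Simulation).** *Let $(\mathcal C_p)_{p\ge2}$ be circuits with $s_p=O(p)$ gates, of which $s'_p$ are roots. Suppose that, with the oracle (7), all values and all reciprocals of root arguments have modulus at most $2^{cp}$, and all oracle arguments lie in a fixed bounded set. Let $x$ be the output of $\mathcal C_p$ and put $\delta=2^{-p^4}$.*

*Then there is a program of cost $O(\log p+s_p+ps'_p)$ whose $\delta$-version returns $\sum_ax_ae_a$ with error at most $2^{-p^3}$, for all large $p$. The program is determined by $p$, $\mathcal C_p$ and a finite string independent of $p$. After it has run, $P$ can be applied to a vector of norm $2^{O(p)}$ with cost $O(1)$ and error $2^{O(p)}\delta$.*

*Proof.* By (6), each root can be replaced by $O(p)$ sums and products, with error $2^{O(p)}\exp(-2^p)$ near its exact argument. By Lemma 1, this changes the values by at most $2^{O(p^2)}\exp(-2^p)$. The new circuit has $O(p^2)$ gates, values of size $2^{O(p)}$, and no roots.

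Take $C\ge1$ in Proposition 1(b), and fix a constructible $Y_0$ with $\|Y_0-Y_\star\|\le1/(4C)$. The iterates $Y_{j+1}=\Phi(Y_j)$ satisfy $C\|Y_j-Y_\star\|\le2^{-2^j}$. Run $\lceil4\log_2p\rceil$ of these iterations. By (R) and Lemma 1 with constant $B$, the $\delta$-version returns a tuple $Y$ with $\|Y-Y_\star\|\le p^{O(1)}\delta$.

Represent a number $t$ by the vector $te_1$. With $Y_\star$, Proposition 1(a) performs every rational bilinear map exactly. Fixing the first argument at $u_1$ gives every rational linear map composed with $P$, including $P$ itself. The gates are then performed as follows.

- Constants are multiples of $e_1=Pu_1$, and sums are vector sums.
- Products use $(v,w)\mapsto v^1w^1e_1$.
- For an oracle gate, assemble $w=\sum_ax_ae_a$ with the maps $v\mapsto v^1e_a$. Form $\nabla f(w)$ or $\nabla^2f(w)u_b$, and extract an entry with $v\mapsto(Pv)^ae_1$.

Each gate has cost $O(1)$ and is $2^{O(p)}$-Lipschitz near its exact vector arguments. Using $Y$ in place of $Y_\star$, and passing to the $\delta$-version, causes an error $2^{O(p)}\delta$ per gate. Here we use (R) and the boundedness of the oracle arguments. The same estimate applies to $P$. By Lemma 1, the final error is $2^{O(p^3)}\delta$. ∎

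## 4 Theoretical analysis

### 4.1 An ellipsoid method without branches

A circuit cannot test feasibility or select the best iterate. The following variant of the ellipsoid method needs neither operation.

**Lemma 4.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $z$ of norm at most $1/2$. Let $\nabla\varphi$ be $\Lambda$-Lipschitz on the ball of radius $4$, where $\Lambda\ge2$. Let $\rho\in(0,1]$ be rational and let $N>64d^2\log(\Lambda/\rho)$ be an integer.*

*There is a circuit with oracle $\nabla\varphi$ and $O(d^3N)$ gates, depending only on $d,\rho,N$, whose output $\bar x$ satisfies*
$$\|\nabla\varphi(\bar x)\|^2\le4\Lambda N\rho.$$
*It uses no Jacobian gates. Its output and oracle arguments have norm at most $2$. All its values and all reciprocals of root arguments are $e^{O(N)}$, with an absolute implied constant.*

*Proof.* Put $\tau=1/(8d)$, $c_0=0$ and $Q_0=I$. For $0\le k<N$, compute
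$$g_k=\nabla\varphi(c_k),\qquad s_k=(g_k^\top Q_k^{-1}g_k+\rho^2)^{1/2},\qquad a_k=g_k/s_k,$$
$$A_k=Q_k+\tau a_ka_k^\top+\tau^2I,\qquad c_{k+1}=c_k-A_k^{-1}\big(\tfrac\tau2a_k+\tau^2c_k\big),\qquad Q_{k+1}=\frac{A_k}{1+2\tau^2}.$$
The output is $\bar x=\sum_ks_k^{-2}c_k\big/\sum_ks_k^{-2}$. By induction $Q_k\succeq I/2$. Since $a_ka_k^\top\preceq Q_k$, we also have $Q_{k+1}\preceq(1+\tau)Q_k$.

Let $q_k(x)=(x-c_k)^\top Q_k(x-c_k)$. We claim that
$$\|x\|\le1\ \text{ and }\ \varphi(x)\le\varphi(c_j)\text{ for all }j<k\quad\Longrightarrow\quad q_k(x)\le1. \tag{8}$$
This is clear for $k=0$. For the inductive step, put $t(x)=\langle a_k,x-c_k\rangle$, so that $t^2\le q_k$, and let
$$\psi=q_k+\tau t(t+1)+\tau^2\|\cdot\|^2.$$
We have $\psi\ge t^2+\tau t\ge-\tau^2/4$ everywhere. Completing the square gives $\psi=(1+2\tau^2)q_{k+1}+\min\psi$. If $x$ satisfies the hypothesis of (8) for $k+1$, then $-1\le t(x)\le0$ by induction and convexity. Hence $\psi(x)\le1+\tau^2$, and $q_{k+1}(x)\le1$.

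Applying (8) to $z$ gives $\|c_k-z\|\le\sqrt2$ and
$$\varphi(c_k)-\varphi(z)\le\langle g_k,c_k-z\rangle\le s_k. \tag{9}$$
If $\|x-z\|\le\sqrt2$, a gradient step of size $1/\Lambda$ from $x$ stays in the ball of radius $4$. Therefore
$$\|\nabla\varphi(x)\|^2\le2\Lambda\big(\varphi(x)-\varphi(z)\big). \tag{10}$$

Suppose that $s_k>2\rho$ for all $k<N$. Then $a_k^\top Q_k^{-1}a_k\ge3/4$, so
$$\log\det Q_N\ge N\big(\log(1+3\tau/4)-2d\tau^2\big)\ge\frac N{32d}.$$
Moreover $\|g_k\|^2\ge(s_k^2-\rho^2)/2\ge\rho^2$, so (10) gives $\varphi(c_k)-\varphi(z)\ge\rho^2/(2\Lambda)$. By (8), the ellipsoid $\{q_N\le1\}$ contains the ball of radius $\rho/\Lambda$ about $z$. Hence $\log\det Q_N\le2d\log(\Lambda/\rho)$, contrary to the choice of $N$.

Thus $\min_ks_k\le2\rho$. By convexity and (9),
$$\varphi(\bar x)-\varphi(z)\le\frac{\sum_ks_k^{-1}}{\sum_ks_k^{-2}}\le N\min_ks_k\le2N\rho,$$
and (10) gives the stated accuracy.

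Finally, we invert positive definite matrices by Gauss–Jordan elimination without pivoting, using $1/t=(t^{-1/2})^2$. The pivots lie between the extreme eigenvalues. The intermediate entries are polynomially bounded in the norms of the matrix and its inverse. The size bounds now follow from the bounds on $Q_k$ and from $\rho\le s_k\le3\Lambda$. ∎

### 4.2 Proof of Theorem 1

Fix $f$ and use the decomposition of Lemma 3. If $V=\{0\}$, then $\nabla f(0)=0$ and there is nothing to prove. For each large $p$, we first construct a finite open-loop method that queries a point with gradient $O(2^{-p})$. This method may use a finite amount of information about $f$, independent of $p$. Throughout, $\delta=2^{-p^4}$.

*Step 1: a general block $W=W_i$.* Let $F$ be given by (7), and let $G=(\langle e_a,e_b\rangle)$ be the Gram matrix. The convex function $x\mapsto f(\sum_ax_ae_a)$ has gradient $GF$. It has a minimizer by Lemmas 2 and 3(a).

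A circuit can recover $G$ up to scale. Since Hessians are symmetric, $X=G$ solves
$$XF'(x)=F'(x)^\top X\qquad\text{for all }x. \tag{11}$$
For any solution $X$, the matrix $G^{-1}X$ commutes with every $F'(x)$, and is therefore scalar by Lemma 3. By continuity and finite dimensionality, finitely many rational points $x$ suffice in (11).

After adding the equation $X_{11}=1$, we obtain a linear system of full column rank whose solution is $G/G_{11}$. A fixed circuit solves it through the normal equations.

Choose an integer $R$ such that $\varphi(x)=f(R\sum_ax_ae_a)/G_{11}$ has a minimizer of norm at most $1/2$. Its gradient $R(G/G_{11})F(Rx)$ costs $O(1)$ gates. Apply Lemma 4 with $\rho=2^{-3p}$ and with $N$ a fixed multiple of $p$, and multiply the output by $R$. By Proposition 2, cost $O(p^2)$ suffices to compute, within $2^{-p^3}$, a point $w_i\in W_i$ such that
$$\|w_i\|=O(1),\qquad\|P_i\nabla f(w_i)\|=O(2^{-p}). \tag{12}$$
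Here $P_i$ is the projector onto $W_i$.

*Step 2: a nondegenerate block.* Suppose $\nabla^2f(x_\star)\succ0$. Then $F$ has a zero $z$ at which $F'(z)$ is invertible. We use the iteration
$$x_+=x-XF(x),\qquad X_+=X\big(2I-F'(x_+)X\big).$$
Let $\xi=\|x-z\|+\|X-F'(z)^{-1}\|$ be small. Taylor's formula gives $\|x_+-z\|=O(\xi^2)$. With $A=F'(x_+)$, we have
$$X_+-A^{-1}=-(X-A^{-1})A(X-A^{-1}),\qquad A^{-1}-F'(z)^{-1}=O(\xi^2).$$
Thus $\xi_+=O(\xi^2)$. From a fixed rational pair sufficiently close to $(z,F'(z)^{-1})$, accuracy $2^{-p}$ is reached with $O(\log p)$ gates, bounded values and no roots. Proposition 2 now yields (12) at cost $O(\log p)$.

*Step 3: the quadratic block.* Put $H=\nabla^2f(0)$ and $g=P_Z\nabla f(0)$, so that $P_Z\nabla f(z)=g+Hz$ for $z\in Z$. Since a minimizer exists, $g$ lies in the range of $H|_Z$. Let $\lambda_1,\dots,\lambda_m$ be the distinct positive eigenvalues of $H|_Z$. If $m=0$, we take the single candidate $z=0$.

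Otherwise, enclose these eigenvalues in a rational interval $[a,b]$ with $a>0$. Put $N=\lceil2mp/\log_2p\rceil$ and $J=\lfloor N^{1/m}\rfloor$, and divide $[a,b]$ into $J$ equal cells. For each $m$-tuple $\mu$ of cell midpoints, define
$$\pi_\mu(\lambda)=\prod_{i=1}^m(1-\lambda/\mu_i)^N,\qquad\sigma_\mu(\lambda)=\frac{\pi_\mu(\lambda)-1}{\lambda},\qquad z_\mu=P_Z\,\sigma_\mu(H)\nabla f(0).$$
There are at most $N$ candidates $z_\mu$, and $g+Hz_\mu=\pi_\mu(H)g$. If each $\mu_i$ lies in the cell of $\lambda_i$, then
$$\max_i|\pi_\mu(\lambda_i)|\le(C/J)^N=2^{-(2-o(1))p}.$$
This candidate is bounded uniformly in $p$, and its residual is $O(2^{-p})$.

All the vectors $\sigma_\mu(H)\nabla f(0)$ are rational combinations of the same $mN$ vectors $H^j\nabla f(0)$. The vectors and the coefficients have size $2^{O(p)}$. By Proposition 2, each application of $P_Z=I-\sum_iP_i$ costs $O(1)$. Hence all candidates together cost $O(p/\log p)$. By Lemma 1, the $\delta$-version computes them with error $2^{O(p^2)}\delta$.

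*Step 4: assembling the blocks.* Query the gradient at the computed value of $z_\mu+\sum_iw_i$, for every candidate. By Lemma 3(a), (12) and the local Lipschitz continuity of $\nabla f$, one of these gradients is $O(2^{-p})$.

The total number of queries is $O(p^2)$ in case (i) and $O(p/\log p)$ in case (ii). In case (iii) we have $Z=\{0\}$, and the number is $O(\log p)$.

*Step 5: removing the dependence on $f$.* The methods just constructed are computable from $p$ and a finite *description*. The description records the case, the number and dimensions of the blocks, the programs for $u_a$, $\Gamma_j$ and $Y_0$, and the rational constants chosen above. Enumerate all well-formed descriptions, whether or not they fit any function.

Each description generates an infinite sequence of queries. It runs its methods one after another, for $p=2^j$ in cases (i) and (ii), and for $p=2^{2^j}$ in case (iii), where $j=1,2,\dots$. Place the $t$-th query of the $i$-th sequence at the index $k=2^{i-1}(2t-1)$. This defines one computable rational array. The sequences do not interact, because each uses only its own gradients.

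Let $i$ be the index of a description that fits $f$. The first successful value of $p$ satisfies $p=O(\log(1/\varepsilon))$ in cases (i) and (ii), and $\log p=O(\log\log(1/\varepsilon))$ in case (iii). The bounds of Step 4 for the earlier values of $p$ sum to at most a constant times the last one. Interleaving multiplies the count by at most $2^i$, which does not depend on $\varepsilon$. ∎

### 4.3 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Here "poly" denotes a quantity bounded by an absolute polynomial in $n\nu^{-1}\log(M/\varepsilon)$. Suppose first that $\vartheta$ is given. Put
$$H=\nabla^2f(0),\quad\mathsf D=\nabla^3f(0),\quad\Pi=uu^\top,\quad\kappa=\langle u,Su\rangle,\quad e=u/\kappa.$$
Note that $1/M\le|\kappa|\le M$. We describe an ideal computation that uses $e$, $\Pi$ and roots, and then eliminate these.

Represent a number $t$ by $te$. Multiplication is exact, because
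$$\Pi\,\mathsf D[se,te]=st\,e. \tag{13}$$
Let $\hat S=\mathsf D[e,\cdot]=S/\kappa$ and $U=[e,\hat Se,\dots,\hat S^{n-1}e]$. Assumption 2 gives $\|U\|\le M^{3n}$ and $\|U^{-1}\|\le M^{n+1}$. Since $\hat S$ is symmetric, we can pass between vectors and represented numbers by
$$Ux=\sum_{a=1}^n\hat S^{a-1}(x_ae),\qquad\Pi\hat S^{a-1}v=\kappa^2(U^\top v)_a\,e. \tag{14}$$

Let $R=2M^{n+2}$ and $\varphi(x)=\kappa^2f(RUx)$. By (14), we can evaluate $\nabla\varphi(x)=R\kappa^2U^\top\nabla f(RUx)$ in $O(n^2)$ operations. The function $\varphi$ has a minimizer of norm at most $1/2$, and its gradient is $\Lambda$-Lipschitz with $\Lambda=M^{O(n)}$.

Apply Lemma 4. Since $\|\nabla f(RUx)\|\le M^{O(n)}\|\nabla\varphi(x)\|$, a choice $\rho=2^{-\mathrm{poly}}$ gives $\|\nabla f(RU\bar x)\|\le\varepsilon/2$. This computation has poly steps. Its values, coefficients and local Lipschitz constants are $\exp(\mathrm{poly})$.

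By Lemma 1, a computation of this kind tolerates an error $\eta=\exp(-\mathrm{poly})$ per step while its output moves by at most $\varepsilon/(8M)$. We make four successive replacements, choosing $\eta$ anew each time. Each replacement produces another computation of the same kind.

1. *Roots.* By (6), each can be replaced by poly sums and products.
2. *The vector $e$.* We have $\Pi\nabla f(0)=t_0e$, where $t_0=\kappa\langle u,\nabla f(0)\rangle$ and $M^{-2}\le|t_0|\le M^3$. Start from $t=t_0^2/M^6\in[M^{-10},1]$ and iterate $t\mapsto2t-t^2$. This uses only (13) and linear combinations. Each iteration squares $1-t$, so poly iterations give $e$ to the required accuracy.
3. *The projector $\Pi$.* Let $\pi(\lambda)=\sum_{j>k\vartheta}\binom kj\lambda^j(1-\lambda)^{k-j}$. The spectrum of $H$ lies in $[0,1]$. Hoeffding's inequality for the binomial law gives $\|\pi(H)-\Pi\|\le\exp(-k\nu^2/8)$, so $k=\mathrm{poly}$ suffices. The coefficients of $\pi$ are integers of size at most $3^k$.
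4. *The maps $H$ and $\mathsf D$.* Replace them by (4), with base point $0$ and $\delta=2^{-\mathrm{poly}}$.

The result is an open-loop method of length poly. Its output is within $\varepsilon/(2M)$ of $RU\bar x$, so the gradient there has norm at most $\varepsilon$. We make this point the last query.

If $\vartheta$ is not given, run the method for each multiple of $1/\lceil2/\nu\rceil$ in $[0,1]$. The interval $[\lambda_2+\nu/4,\lambda_1-\nu/4]$ has length at least $\nu/2$, so it contains one of them. ∎

*Proof of Corollary 1.* Let $f\in\mathcal F$. The projector $\Pi=uu^\top$ is a polynomial in $\nabla^2f(0)$, and $\Pi\nabla f(0)\ne0$. Hence $V$ contains $u$, and then all $S^au$, so $V=\mathbb R^n$. Since $\Pi\in\mathcal A$, one of the minimal invariant subspaces in Lemma 3 contains $u$, and hence all $S^au$. Thus $Z=\{0\}$ and $W_1=\mathbb R^n$. The construction for case (iii) used only nondegeneracy and $Z=\{0\}$, so it applies.

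Fix a description that fits $f$, and vary $f$ in $\mathcal F$. The vectors $u_a$ and $Y_0$, the matrix $K$, the map $F$ and its zero $z$ vary continuously. The constants in the proof depend only on the description, on bounds for four derivatives on a fixed ball, and on bounds for the inverses of $[u_1,\dots,u_n]$, $K$ and $F'(z)$. The starting points can be chosen strictly inside the neighborhoods of quadratic convergence.

The same description therefore works, with uniform constants, on a neighborhood of $f$ in $\mathcal F$. Finitely many such neighborhoods cover $\mathcal F$, so $\sup_{\mathcal F}T_\varepsilon=O(\log\log(1/\varepsilon))$. ∎

### 4.4 Proof of Theorem 3

We use two classical inequalities for a real polynomial $r$ of degree at most $k$ (see [5]). Remez's inequality gives
$$\sup_I|r|\le(4|I|/|E|)^k\sup_E|r|$$
for any subset $E$ of positive measure in an interval $I$. Bernstein's ellipse inequality gives
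$$\max_{z\in\mathbb C,\ |z|\le\varrho}|r(z)|\le(3+\sqrt8)^k\max_{[0,\varrho]}|r|.$$

*Parts (i) and (ii).* By induction in (2), $r_k(\theta)=-f_\theta'(x_k)$ is a polynomial in $\theta$ with $r_k(0)=1$. Its degree is at most $D_k$, where $D_k=k$ in (i) and $D_k=3^k$ in (ii). Also $r_0=1$. For $k\ge1$, Remez's inequality on $[0,2]$ gives
$$\mathbb P\big(|r_k(\theta)|\le\eta\big)\le8\eta^{1/D_k}. \tag{15}$$

Take $\eta=k^{-2D_k}$ and apply the Borel–Cantelli lemma. Almost surely, no $r_k(\theta)$ vanishes, and $|r_k(\theta)|>k^{-2D_k}$ for all large $k$. Hence $T_\varepsilon\to\infty$, and $2D_{T_\varepsilon}\log T_\varepsilon\ge\log(1/\varepsilon)$ for small $\varepsilon$. This proves the almost sure bounds.

By (15), we also have $\mathbb P(T_\varepsilon\le N)\le8N\varepsilon^{1/D_N}$. For $N=\lfloor\ell(\varepsilon)/2\rfloor$, the right side tends to zero in both cases, independently of the array. This proves the bounds in expectation.

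*Part (iii).* Let $N\ge2$, $A=100^4$, $J=\lceil2\log N\rceil$ and $I_j=[A^{-j}/2,A^{-j}]$. Let $r$ be a real polynomial of degree at most $N$ with $r(0)=1$. We claim that $|r|>e^{-20}$ on more than half of some $I_j$ with $0\le j\le J$.

Suppose otherwise. Put $q=e^{20}r$ and $m_j=\max_{|z|\le A^{-j}}\log|q(z)|$, so that $m_j\ge20$. By the two inequalities above, a real polynomial of degree at most $k$ that is bounded by $2$ on half of $I_j$ is bounded by $2\cdot100^k$ on the disc $|z|\le A^{-j}$. In particular, $m_0\le6N$.

For $j<J$, let $\tilde q$ be the Taylor polynomial of $q$ at $0$ of degree $k=\lceil m_j/\log A\rceil$. Cauchy's estimates give
$$|q-\tilde q|\le e^{m_j}\sum_{i>k}A^{-i}\le1\qquad\text{on }|z|\le A^{-j-1}.$$
Thus $|\tilde q|\le2$ on half of $I_{j+1}$, and $e^{m_{j+1}}\le3\cdot100^k$. It follows that $m_{j+1}\le m_j/4+6\le0.6\,m_j$. Hence $20\le m_J\le0.6^J\cdot6N\le6$, a contradiction. The claim is proved.

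Draw $\lceil\log_2(N+2)\rceil$ independent uniform points from each of $I_0,\dots,I_J$, and call them $\lambda_1,\dots,\lambda_n$. Then $n=O(\log^2N)$. Let $r_0,\dots,r_N$ be the polynomials of part (i). By the claim and a union bound, some outcome satisfies $\max_i|r_k(\lambda_i)|>e^{-20}$ for every $k\le N$.

For this outcome, take $f(x)=\frac12\sum_i\lambda_i(x_i-n^{-1/2})^2$. The $i$-th component of $\nabla f(x_k)$ is $-\lambda_in^{-1/2}r_k(\lambda_i)$. Therefore
$$\|\nabla f(x_k)\|>\frac{e^{-20}A^{-J}}{2\sqrt n}\ge N^{-C'}\qquad(0\le k\le N)$$
for an absolute constant $C'$. The choice $N=\lfloor\varepsilon^{-1/C'}\rfloor$ completes the proof. ∎

## 5 Conclusion and future directions

Scalar coefficients that depend only on time can simulate Newton's method and the ellipsoid method, because a nonquadratic objective supplies the arithmetic that these methods need. At nondegenerate minimizers, this determines the optimal order of the stopping time. The harder case is the quadratic one, so quadratic models do not reveal the limits of learned coefficients.

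Three questions remain open. First, we do not know whether the bound $\log^2(1/\varepsilon)$ in Theorem 1(i) can be lowered to $\log(1/\varepsilon)$. Second, our uniform bounds need genericity, and all our upper bounds use four derivatives. We do not know whether a polylogarithmic bound holds uniformly over all $L$-smooth convex functions in a fixed dimension. Third, it would be useful to know how much of the speed survives with bounded coefficients, or with the two vectors of memory available to a discretization of (1).
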